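\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exponentially Weighted Drift Counteraction Optimal Control:\\
A Counterexample and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Nomenclature}
\noindent\begin{tabular}{@{}l @{\quad=\quad} l@{}}
$D$ & upper bound on the least slacks \\
$E$ & set of values of $\epsilon_m$ on $\Sigma$ \\
$g_k$ & least feasible slack at time $k$ \\
$J$ & exponentially weighted cost \\
$L$ & bound on the slack sensitivities \\
$m$ & maximum time-before-exit, $\kappa^*(x_0)$ \\
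$N$ & horizon length \\
$u$ & control sequence \\
$Z$ & feasible set of the weighted problem \\
$z(\eta)$ & minimizer of the problem with prescribed early slacks $\eta$ \\
$\epsilon_k$ & slack variable at time $k$ \\
$\theta$ & weighting parameter \\
$\Sigma$ & set of feasible points that cost no more than $z(0)$ \\
$\phi$ & part of $J$ incurred after time $m$
\end{tabular}

\section{Introduction}\label{sec:1}

A system with limited actuation may be unable to stay in its operating region indefinitely. Drift counteraction optimal control (DCOC) then seeks a control that maximizes the \textit{time-before-exit}. In discrete time, this can be done by mixed-integer programming \cite{zidek}. Tang, Li, Zidek, and Kolmanovsky \cite{tang}, building on an idea from minimum-time control \cite{verschueren}, use a continuous nonlinear program (NLP) instead, in which the constraint violation at time $k$ has weight $\theta^{N-k}$. Their main result, Theorem~1 of \cite{tang}, states that for large $\theta$ every global minimizer of the NLP solves the DCOC problem. Its hypotheses are a second-order condition and a sensitivity bound, restated below as Assumptions~\ref{a:ssc} and~\ref{a:sens}.

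The argument in \cite{tang} uses two auxiliary problems and three lemmas. The central lemma asserts that the auxiliary problems have the same local minimizers, and its proof is deferred to \cite{tangacc}. Later treatments of related problems \cite{li1,li2} bound Lagrange multipliers through a sensitivity formula and then apply the exact penalty theory of Han and Mangasarian \cite{han}. In \cite{li1}, a uniqueness hypothesis is added to reach a global conclusion.

Our aim is a simpler proof, but the statement must first be corrected: \textbf{Theorem~1 of \cite{tang} is false as printed}, so it cannot be proved in that generality. We give a linear system with polynomial constraints that satisfies both assumptions for every $\theta>1$, yet for every $\theta>32$ all global minimizers of the NLP exit too early (Theorem~\ref{t:counter}). We then obtain the following from a single cost comparison (Theorem~\ref{t:main}), where $L$ is the sensitivity bound and the minimizers in the assumptions are taken to be global.
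\begin{itemize}
\item Under the two original assumptions and for $\theta>1+L$, the original conclusion holds if and only if a certain set of slack values is an interval. This criterion covers every instance in which the original claim is true.
\item The conclusion holds for all $\theta>1+L$ if we add the star-shapedness assumption that \cite{tang} itself makes to treat local solvers. This includes linear dynamics with convex constraint functions.
\item The conclusion holds for all large $\theta$, without convexity or second-order conditions, if the sensitivity bound holds for increments on a neighborhood independent of $\theta$.
\end{itemize}
The comparison needs no multiplier estimate, no exact penalty theorem, and no second auxiliary problem. A separate direct argument gives the conclusion for large $\theta$ when both original assumptions are replaced by a constraint qualification on a set independent of $\theta$ (Theorem~\ref{t:cq}).

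Our ingredients have clear precedents. Deducing exactness from a one-sided Lipschitz bound on an optimal value is the calmness argument of Rockafellar and Clarke; see Burke \cite{burke}. The geometric-series estimate appears as a multiplier bound in \cite{li1,li2}, with a threshold of the form $1+L$ in \cite{li2}. Theorem~\ref{t:cq} adapts the classical link between constraint qualifications and exact penalties \cite{han}. For a fixed objective, local exactness can be made global by Dolgopolik's localization principle \cite{dolgopolik}. Here the objective itself changes with $\theta$, which is what the counterexample exploits. It is well known that weighted sums can fail to enforce priorities \cite{sherali}; our example shows that this happens under the hypotheses of \cite{tang}.

Section~\ref{sec:2} sets up the DCOC problem and the NLP. Section~\ref{sec:3} proves the optimality guarantees, Section~\ref{sec:4} works out the counterexample, and Section~\ref{sec:5} summarizes.

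\section{The Continuous Formulation of Drift Counteraction Optimal Control}\label{sec:2}

We work in the setting of \cite{tang}. The dynamics and the state constraint sets are
\[
x_{k+1}=f_d(x_k,u_k),\quad u_k\in U,\qquad X(k)=\{x: H_k(x)\le h_k\},
\]
where $f_d$ and the vector-valued functions $H_k$ are $C^2$, and $U$ is nonempty, compact, and convex. We fix $x_0\in X(0)$ and a horizon $N$, and regard each $x_k$ as a function of $u=(u_0,\dots,u_{N-1})\in U^N$.

\begin{definition}
The time-before-exit of $u$ is the largest $k\le N$ such that $x_i\in X(i)$ for all $i\le k$. The DCOC problem is to maximize it over $U^N$. The maximum is denoted by $m=\kappa^*(x_0)$.
\end{definition}

For $M>0$ and $\theta>1$, the NLP of \cite{tang} has variables $z=(u,\epsilon_0,\dots,\epsilon_N)$ and reads
\begin{subequations}\label{e:nlp}
\begin{align}
\min_z\quad & J(z)=\sum_{k=0}^N\theta^{N-k}\epsilon_k\\
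\text{subject to}\quad & u\in U^N,\qquad H_k(x_k)\le h_k+\mathbf 1M\epsilon_k,\quad k=0,\dots,N,\label{e:soft}\\
& 0\le\epsilon_0\le\dots\le\epsilon_N.
\end{align}
\end{subequations}
Its feasible set $Z$ is closed. For given $u$, the least feasible $\epsilon_k$ is $g_k(u)$, the maximum of $0$ and all components of $(H_j(x_j)-h_j)/M$ with $j\le k$. Each $g_k$ is Lipschitz on $U^N$, being a maximum of finitely many $C^1$ functions on a compact convex set. Hence global minimizers exist, and they have the form $(u,g(u))$. We put $D=\max_{U^N}g_N$.

\begin{definition}
Problem \eqref{e:nlp} is exact at $\theta$ if each of its global minimizers has $\epsilon_0=\dots=\epsilon_m=0$.
\end{definition}

By \eqref{e:soft}, such a minimizer has $x_k\in X(k)$ for all $k\le m$, so its control solves the DCOC problem. Exactness for all large $\theta$ is therefore the full conclusion of Theorem~1 of \cite{tang}. If $m=N$, the minimum of $J$ is zero and exactness is automatic, so we assume $m<N$ from now on.

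\section{Theoretical Results}\label{sec:3}

We first recall the hypotheses of \cite{tang}, then prove the cost comparison in Lemma~\ref{l:gap}, and deduce Theorem~\ref{t:main} from it. The hypotheses concern the problem in which the early slacks are prescribed by a parameter $\eta\in\mathbb R^{m+1}$:
\begin{equation}\label{e:P}
\begin{aligned}
P(\eta):\qquad \min_z\quad &\phi(z)=\sum_{i=m+1}^N\theta^{N-i}\epsilon_i\\
\text{subject to}\quad &\text{\eqref{e:soft}},\qquad \epsilon_m\le\dots\le\epsilon_N,\qquad (\epsilon_0,\dots,\epsilon_m)=\eta .
\end{aligned}
\end{equation}
The feasible points of $P(0)$ are the points of $Z$ with $\epsilon_m=0$, and $J=\phi$ at these points. Let $z(\eta)$ denote a minimizer of $P(\eta)$, with slacks $\epsilon_i(\eta)$; it also depends on $\theta$. We take these minimizers to be global. Remark~\ref{r:local} treats the local reading.

\begin{assumption}[Assumption~1 of \cite{tang}]\label{a:ssc}
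For each $\theta>1$, the strong second-order sufficient conditions for $P(0)$ hold at $z(0)$. That is, with $U$ described by $C^2$ inequalities, $z(0)$ is a Karush--Kuhn--Tucker (KKT) point, the active constraint gradients are linearly independent, the active inequalities have positive multipliers, and the Hessian of the Lagrangian is positive definite on the common null space of the active gradients.
\end{assumption}

Under these conditions, the implicit function theorem gives the following standard fact \cite{fiacco,buskens}. For small $\eta$, problem $P(\eta)$ has exactly one KKT point and multiplier pair near the pair at $\eta=0$. This pair is $C^1$ in $\eta$ and keeps the same active set. As in \cite{tang}, Assumption~\ref{a:ssc} is understood with $z(\eta)$ equal to this branch for small $\eta$, which gives meaning to the next assumption.

\begin{assumption}[Assumption~2 of \cite{tang}]\label{a:sens}
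For some $L>0$, we have $\left|\frac{\partial\epsilon_i}{\partial\eta_k}(0)\right|\le L$ whenever $k\le m<i$ and $\theta>1$.
\end{assumption}

Fix $\theta>1+L$. By the definition of differentiability, the two assumptions give a radius $r>0$, possibly depending on $\theta$, such that
\begin{equation}\label{e:inc}
\epsilon_i(0)-\epsilon_i(\eta)\le(\theta-1)\|\eta\|_1
\qquad\text{for all } i>m \text{ and } \eta\in[0,r]^{m+1}.
\end{equation}
The main proof uses them only through this inequality.

\begin{lemma}\label{l:gap}
If \eqref{e:inc} holds, then every $z\in Z$ with $\epsilon_m\le r$ satisfies
$J(z)\ge J(z(0))+\epsilon_0+\dots+\epsilon_m$.
\end{lemma}

\begin{proof}
Put $\eta=(\epsilon_0,\dots,\epsilon_m)\in[0,r]^{m+1}$. Then $z$ is feasible for $P(\eta)$, so $\phi(z)\ge\phi(z(\eta))$. Using \eqref{e:inc} and $(\theta-1)\sum_{i>m}\theta^{N-i}=\theta^{N-m}-1$, we get
\begin{align*}
J(z)&\ge\theta^{N-m}\|\eta\|_1+\phi(z(\eta))\\
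&\ge\theta^{N-m}\|\eta\|_1+\phi(z(0))-(\theta^{N-m}-1)\|\eta\|_1=J(z(0))+\|\eta\|_1.\qedhere
\end{align*}
\end{proof}

The lemma rules out minimizers with $0<\epsilon_m\le r$. Section~\ref{sec:4} shows that Assumptions~\ref{a:ssc} and~\ref{a:sens} cannot rule out $\epsilon_m>r$. Either of the next two assumptions does so. The first already appears in \cite{tang}. The second is a one-sided form of Assumption~\ref{a:sens} with increments in place of derivatives.

\begin{assumption}[Assumption~3 of \cite{tang}]\label{a:star}
For the value of $\theta$ considered, \eqref{e:nlp} has a global minimizer $z^*$ such that, for each $z\in Z$, the point $z+\tau(z^*-z)$ lies in $Z$ for all sufficiently small $\tau>0$.
\end{assumption}

\begin{assumption}\label{a:unif}
There are $L',\rho>0$ such that, for every $\theta>1$, the global minimizers $z(\eta)$ can be chosen with $\epsilon_i(0)-\epsilon_i(\eta)\le L'\|\eta\|_1$ for all $i>m$ and $\eta\in[0,\rho]^{m+1}$.
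\end{assumption}

To state the corrected guarantee, we write
\[
\Sigma=\{z\in Z: J(z)\le J(z(0))\},\qquad E=\{\epsilon_m: z\in\Sigma\}\subset[0,\infty).
\]

\begin{theorem}\label{t:main}
Let $x_0\in X(0)$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:ssc} and~\ref{a:sens}, problem \eqref{e:nlp} is exact at a given $\theta>1+L$ if and only if $E$ is an interval (possibly a single point).
\item[(ii)] Under Assumptions~\ref{a:ssc}, \ref{a:sens}, and~\ref{a:star}, it is exact at every $\theta>1+L$.
\item[(iii)] Under Assumption~\ref{a:unif} alone, it is exact at every $\theta\ge1+\max\{L',D/\rho\}$.
\end{enumerate}
Whenever it is exact, the control of every global minimizer solves the DCOC problem.
\end{theorem}

\begin{proof}
In each case \eqref{e:inc} holds, with $r=\rho$ in (iii). The set $E$ contains $0$ and, by Lemma~\ref{l:gap}, does not meet $(0,r]$. Since $\Sigma$ contains all global minimizers, $E=\{0\}$ implies exactness.

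(i) If $E$ is an interval, it must be $\{0\}$. Conversely, exactness makes the global minimizers feasible for $P(0)$, so the minimum of $J$ is $J(z(0))$. Then $\Sigma$ is the set of global minimizers and $E=\{0\}$.

(ii) The whole segment from any $z\in Z$ to $z^*$ lies in $Z$. Indeed, its longest initial piece in $Z$ is closed, and Assumption~\ref{a:star} would extend that piece if it ended before $z^*$. Since $J$ is linear and $z^*\in\Sigma$, the segment lies in $\Sigma$ when $z\in\Sigma$. Thus $\Sigma$ is connected and $E$ is an interval.

(iii) If $v$ solves the DCOC problem, then $(v,g(v))$ is feasible for $P(0)$. Hence, for $z\in\Sigma$,
\[
\theta^{N-m}\epsilon_m\le J(z)\le\phi(z(0))\le D\sum_{i>m}\theta^{N-i}\le\theta^{N-m}\frac{D}{\theta-1}\le\theta^{N-m}\rho .
\]
So $E\subset[0,r]$, and again $E=\{0\}$.
\end{proof}

\begin{remark}\label{r:local}
Part (ii) remains true if $z(\eta)$ is only the local branch. Take a closed ball $B$ centered at $z(0)$ on which $z(0)$ is the only minimizer of $P(0)$; the second-order conditions provide one. For small $\eta$, the minimizers of $P(\eta)$ over $B$ cost at most $\phi(z(\eta))$, so by compactness they tend to $z(0)$ as $\eta\to0$. By linear independence they are then KKT points with multipliers near those of $z(0)$, and hence equal $z(\eta)$. The proof of Lemma~\ref{l:gap} therefore applies on $Z\cap B$ for small $r$. It shows that $z(0)$ is isolated in $\Sigma$. Thus Assumptions~\ref{a:ssc} and~\ref{a:sens} alone make $z(0)$ a strict local minimizer of \eqref{e:nlp} for $\theta>1+L$. Under Assumption~\ref{a:star}, $\Sigma$ is also connected, so $\Sigma=\{z(0)\}$.

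If $z(0)$ is the only global minimizer of $P(0)$, then $B$ can be taken large enough to contain the global minimizers of $P(\eta)$ for all small $\eta$. In that case the two readings agree.
\end{remark}

Assumption~\ref{a:unif} refers to minimizers for all $\theta$. For nonconvex problems it is useful to have a condition in which $\theta$ does not appear. Let $c_j(u)$ list the components of $(H_k(x_k)-h_k)/M$ for $1\le k\le m$. The set of DCOC solutions is $S=\{u\in U^N: c_j(u)\le0\text{ for all }j\}$. Let $K$ be the set of minimizers of $g_{m+1}$ over $S$. We impose the Mangasarian--Fromovitz condition on $K$.

\begin{assumption}\label{a:cq}
For each $\bar u\in K$ there is $w\in U^N$ such that $\nabla c_j(\bar u)^\top(w-\bar u)<0$ whenever $c_j(\bar u)=0$.
\end{assumption}

\begin{theorem}\label{t:cq}
Under Assumption~\ref{a:cq} alone, \eqref{e:nlp} is exact at all sufficiently large $\theta$.
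\end{theorem}

\begin{proof}
Otherwise there are $\theta_n\to\infty$ and global minimizers $(u^n,g(u^n))$ with $\delta_n=g_m(u^n)>0$. Passing to a subsequence, let $u^n\to\bar u$. Comparing costs with any $v\in S$ and dividing by $\theta_n^{N-m-1}$ gives
\[
\theta_n\delta_n+g_{m+1}(u^n)\le g_{m+1}(v)+\frac{D}{\theta_n-1}.
\]
Hence $\delta_n\to0$ and $\bar u\in K$. Choose $w\in U^N$ and $\gamma>0$ with $\nabla c_j(\bar u)^\top(w-\bar u)<-\gamma$ for all $j$ active at $\bar u$, and put
\[
v^n=u^n+\frac{\delta_n}{\gamma}(w-u^n).
\]
For large $n$, convexity gives $v^n\in U^N$. The inactive $c_j$ remain negative at $v^n$, and for the active ones the mean value theorem gives $c_j(v^n)\le c_j(u^n)-\delta_n\le0$. Thus $v^n\in S$. The $g_i$ are Lipschitz, so $g_i(v^n)\le g_i(u^n)+C\delta_n$ with $C$ independent of $n$. Therefore
\[
J(v^n,g(v^n))-J(u^n,g(u^n))\le\theta_n^{N-m}\delta_n\left(\frac{C}{\theta_n-1}-1\right)<0
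\]
for large $n$, contradicting minimality.
\end{proof}

\section{Case Study: A Counterexample to the Uncorrected Guarantee}\label{sec:4}

The following example shows that Assumptions~\ref{a:ssc} and~\ref{a:sens} do not suffice. In it, $P(0)$ has just one local minimizer. It therefore makes no difference whether the assumptions are imposed at one minimizer, at all global minimizers, or at all local minimizers.

\subsection{System model}

Take $N=4$, $U=[-1,1]$, $x_0=0\in\mathbb R^4$, and the shift register
\[
f_d\big((x^1,x^2,x^3,x^4),u\big)=(u,x^1,x^2,x^3).
\]
Writing $(u_0,u_1,u_2,u_3)=(s,t,a,b)$, we have $x_2=(t,s,0,0)$, $x_3=(a,t,s,0)$, and $x_4=(b,a,t,s)$. Let all $h_k=0$, and define polynomials in the respective states by
\begin{equation}\label{e:example}
\begin{aligned}
H_0=H_1&=-1, & H_3&=2+s^2-t(s^2+t^2)+a^2,\\
H_2&=t(s^2+t^4),\qquad & H_4&=9-2s+b^2.
\end{aligned}
\end{equation}

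\subsection{Verification of the assumptions and failure of the conclusion}

\begin{theorem}\label{t:counter}
For this system and any $M>0$, we have $\kappa^*(x_0)=2$. For every $\theta>1$, problem $P(0)$ has exactly one local minimizer, and Assumptions~\ref{a:ssc} and~\ref{a:sens} hold with $L=1$. For every $\theta>32$, each global minimizer of \eqref{e:nlp} has $\epsilon_2>0$ and time-before-exit $1$.
\end{theorem}

\begin{proof}
Rescaling $\epsilon$ and $\eta$ by $M$ changes neither the assumptions nor the optimal controls, so let $M=1$. On $U^4$ we have $1\le H_3\le6$ and $H_4\ge7$, while $H_2\le0$ exactly when $t\le0$. Thus the time-before-exit is $2$ for $t\le0$ and $1$ for $t>0$, and $m=2$.

\emph{The minimizer of $P(0)$.} At a local minimizer the slacks take their least values, $\epsilon_3=H_3$ and $\epsilon_4=H_4$. So $P(0)$ amounts to minimizing $\theta H_3+H_4$ over $U^4$ subject to $t\le0$. This function is strictly decreasing in $t$, which forces $t=0$. There it equals the strictly convex function $\theta(2+s^2+a^2)+9-2s+b^2$. The only local minimizer, which is also global, is therefore
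\[
(s,t,a,b)=(1/\theta,0,0,0),\qquad \phi(z(0))=2\theta+9-1/\theta .
\]

\emph{Assumption~\ref{a:ssc}.} The active constraints are $\epsilon_k=0$ for $k=0,1,2$ and $H_k-\epsilon_k\le0$ for $k=2,3,4$. Their gradients are independent because $\nabla_uH_2=(0,\theta^{-2},0,0)\ne0$. Give the equalities the multipliers $0,0,\theta$ and the inequalities the positive multipliers $\theta,\theta,1$. The slacks cancel, and the Lagrangian is
\[
\theta(H_2+H_3)+H_4=\theta(2+s^2+a^2+t^5-t^3)+9-2s+b^2 .
\]
At $z(0)$ its gradient vanishes, and its Hessian in $(s,t,a,b)$ is $\operatorname{diag}(2\theta,0,2\theta,2)$. A vector in the null space of the active gradients has zero $t$-component and is determined by its $(s,a,b)$-components. The Hessian is thus positive definite on that space. By Remark~\ref{r:local}, the branch $z(\eta)$ consists of global minimizers for small $\eta$.

\emph{Assumption~\ref{a:sens}.} Fix $\theta>1$. The active set is constant along the branch. Stationarity in $\epsilon_3,\epsilon_4,a,b$ shows that the last two multipliers remain $\theta$ and $1$, and that $a=b=0$. If $\mu$ is the multiplier of $H_2-\epsilon_2\le0$, stationarity in $s$ reads
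\[
\theta s-1=(\theta-\mu)st .
\]
Both $t$ and $\theta-\mu$ are $O(\|\eta\|)$, so $s=1/\theta+O(\|\eta\|^2)$. Since $H_2=\eta_2$, it follows that
\begin{align*}
\epsilon_3(\eta)&=2+s^2+t^5-t^3-\eta_2=\epsilon_3(0)-\eta_2+O(\|\eta\|^2),\\
\epsilon_4(\eta)&=9-2s=\epsilon_4(0)+O(\|\eta\|^2).
\end{align*}
Every derivative in Assumption~\ref{a:sens} is therefore $0$ or $-1$, whatever the value of $\theta$.

\emph{Failure of the conclusion.} Take $s=a=b=0$, $t=(2\theta)^{-1/2}$, and $\epsilon=(0,0,t^5,2-t^3,9)$. This point lies in $Z$, and its cost is
\[
\theta^2t^5+\theta(2-t^3)+9=2\theta+9-\frac{1}{4\sqrt{2\theta}} .
\]
For $\theta>32$ this is less than $2\theta+9-1/\theta$. On the other hand, every point of $Z$ with $t\le0$ has $J\ge\theta H_3+H_4\ge2\theta+9-1/\theta$. So every global minimizer has $t>0$, hence $\epsilon_2\ge H_2>0$ and time-before-exit $1$.
\end{proof}

The example violates Lemma~2 of \cite{tang}, from which the main theorem there is deduced: penalizing the early slacks keeps $z(0)$ as a local minimizer, but it also creates a better one. In terms of Section~\ref{sec:3}, the last test point and Lemma~\ref{l:gap} force $r<(2\theta)^{-5/2}$ for $\theta>32$, so no radius works for all $\theta$. Likewise, the gradient of $H_2$ is nonzero at $z(0)$ for each finite $\theta$ but vanishes on $K=\{s=t=a=0\}$, so Assumption~\ref{a:cq} fails.

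\section{Conclusions}\label{sec:5}

The second-order and sensitivity assumptions of \cite{tang} make the exponential penalty locally exact for $\theta>1+L$, but they do not imply the global guarantee stated there. One cost comparison characterizes when that guarantee holds under those assumptions. It also proves the guarantee, with explicit thresholds for $\theta$, if star-shapedness is added or if the sensitivity bound holds on a neighborhood independent of $\theta$. For large $\theta$, a constraint qualification at the DCOC solutions with the smallest first violation is sufficient by itself. We have not checked these conditions for the spacecraft examples of \cite{tang}, and the counterexample makes no claim about those simulations.

\begin{thebibliography}{99}

\bibitem{zidek} Zidek, R. A. E., Bemporad, A., and Kolmanovsky, I. V., ``Optimal and receding horizon drift counteraction control: Linear programming approaches,'' \emph{American Control Conference}, 2017, pp.~2636--2641.

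\bibitem{tang} Tang, S., Li, N., Zidek, R. A. E., and Kolmanovsky, I., ``Continuous optimization-based drift counteraction optimal control: A spacecraft attitude control case study,'' arXiv:2112.11611, 2021. Statement numbers refer to this version.

\bibitem{verschueren} Verschueren, R., Ferreau, H. J., Zanarini, A., Mercang\"oz, M., and Diehl, M., ``A stabilizing nonlinear model predictive control scheme for time-optimal point-to-point motions,'' \emph{56th IEEE Conference on Decision and Control}, 2017.

\bibitem{tangacc} Tang, S., et al., ``A continuous optimization approach to drift counteraction optimal control,'' \emph{American Control Conference}, 2021.

\bibitem{li1} Li, N., Li, Y., and Kolmanovsky, I., ``A unified safety protection and extension governor,'' arXiv:2304.07984, 2023.

\bibitem{li2} Li, N., Taheri, E., Kolmanovsky, I., and Filev, D., ``Minimum-time trajectory optimization with data-based models: A linear programming approach,'' arXiv:2312.05724, 2023.

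\bibitem{han} Han, S.-P., and Mangasarian, O. L., ``Exact penalty functions in nonlinear programming,'' \emph{Mathematical Programming}, Vol.~17, 1979, pp.~251--269.

\bibitem{burke} Burke, J. V., ``Calmness and exact penalization,'' \emph{SIAM Journal on Control and Optimization}, Vol.~29, No.~2, 1991, pp.~493--497.

\bibitem{dolgopolik} Dolgopolik, M. V., ``A unified approach to the global exactness of penalty and augmented Lagrangian functions I: Parametric exactness,'' arXiv:1709.07073, 2017.

\bibitem{sherali} Sherali, H. D., and Soyster, A. L., ``Preemptive and nonpreemptive multi-objective programming: Relationship and counterexamples,'' \emph{Journal of Optimization Theory and Applications}, Vol.~39, 1983, pp.~173--186.

\bibitem{fiacco} Fiacco, A. V., ``Sensitivity analysis for nonlinear programming using penalty methods,'' \emph{Mathematical Programming}, Vol.~10, 1976, pp.~287--311.

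\bibitem{buskens} B\"uskens, C., and Maurer, H., ``Sensitivity analysis and real-time optimization of parametric nonlinear programming problems,'' \emph{Online Optimization of Large Scale Systems}, Springer, 2001, pp.~3--16.

\end{thebibliography}

\end{document}
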